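\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Nzero}{\mathbb N_0}
\newcommand{\fP}{f_{\mathrm P}}
\newcommand{\ii}{\mathrm i}
\newcommand{\Hel}{\mathrm H}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calD}{\mathcal D}
\newcommand{\calF}{\mathcal F}
\newcommand{\calK}{\mathcal K}

\title{Minimax estimation of structural zeros and cluster sizes in cluster-weighted models with unspecified overdispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zero-inflated count models are often fitted to learn what fraction of a population consists of structural zeros, although a very small rate is almost indistinguishable from a zero rate. We determine how well this fraction, and the size of every other cluster, can be estimated in a zero-inflated cluster-weighted model with mixed-type covariates when the overdispersion in each cluster is restricted only by an upper envelope. The model is identifiable, and its slopes are estimable at the rate $n^{-1/2}$. A mixing proportion is estimable at that rate if and only if no other component has the same covariate distribution. Otherwise no polynomial rate is possible, and we find the minimax rate for any number of components. Under two further conditions on the slopes, we find the exact asymptotic minimax risk, whose constant is given by a sharp Nikolskii inequality. One estimator attains all of these bounds without knowing the slopes or the covariate distributions.
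\end{abstract}

\section{Introduction}

Counts of doctor visits, accidents, and insurance claims often contain more zeros than Poisson regression predicts. Zero-inflated regression attributes the excess to a subpopulation that cannot produce events (Lambert, 1992). Mixed Poisson regression attributes it to an unobserved frailty that makes some rates small. The two explanations have different scientific meanings and can fit the same data (Haslett et al., 2022). Zero-inflated negative binomial regression includes both, and separates them by assuming a gamma frailty (Greene, 1994).

Cluster-weighted models (CWMs) bring in a second source of information, since each latent group has its own covariate distribution (Gershenfeld, 1997; Ingrassia et al., 2015). Park, McLachlan and Oh (2026) introduced a CWM with mixed-type covariates in which the structural zeros form one component and the other components are negative binomial regressions. They proved identifiability, proposed leaving the frailty distributions unspecified, and left the identifiability and estimation theory of that extension open. The extension raises a basic question: how much do the data say about structural zeros and cluster sizes once the gamma assumption is removed?

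Existing answers concern a single Poisson mixture without covariates. Mao and Lindsay (2007) showed that an unrestricted mixing distribution allows only one-sided inference on the number of unseen classes. Roueff and Ryd\'en (2005) obtained logarithmic minimax rates for the mixing density, and Fathallah (2026) treated a common exposure that grows with the sample size. Ali (2026) obtained logarithmic rates for a latent proportion in bivariate mixtures whose total intensity is bounded away from zero. Orlitsky, Suresh and Wu (2016) and Polyanskiy and Wu (2019) showed that counts can be extrapolated to exposures larger by a factor of order $\log n$. The closest result on the mass of an atom is that of Gugushvili, van Es and Spreij (2011), who found its minimax rate, without the constant, in additive deconvolution. For regression mixtures with unspecified additive errors, identification through covariate variation was developed by Kitamura and Laage (2018) and Ma et al. (2021). To our knowledge, the minimax rate for a structural-zero proportion under unspecified overdispersion has not been determined even for one Poisson regression.

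We determine the minimax rate for every mixing proportion of the semiparametric CWM, with any number of components. The rate is $n^{-1/2}$ when the component has a covariate distribution of its own. When that distribution is shared, the rate is slower than every power of $n$, even though all slopes remain estimable at the rate $n^{-1/2}$. The slow rate is a negative power of $\log n$, of $\exp\{c\sqrt{\log n}\}$, or of $\exp\{c\log n/\log\log n\}$, according as categorical, Gaussian, or count covariates produce the largest means. Under two conditions on the slopes we also obtain the exact constant. The main step is an inequality that isolates one component from the others, and bounds its total mass, with no asymptotic loss.

Section~\ref{sec:background} collects background material. Section~\ref{sec:main} defines the model and states the results, of which Theorem~\ref{thm:main} is the principal one. Section~\ref{sec:discussion} discusses their meaning and limits. The longer proofs are in the appendices.

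\section{Background}\label{sec:background}

\subsection{Mixed Poisson regression}

Write $\fP(y;v)=e^{-v}v^y/y!$ for $y\in\Nzero$, with $\fP(y;0)=\delta_0(y)$. A mixed Poisson regression has conditional mass function
\[
 \int\fP\{y;u\lambda(x)\}\,dG(u),\qquad \lambda(x)=\exp(\tilde x^\top\beta),
\]
where $G$ is a frailty distribution on $(0,\infty)$. The scale of $G$ absorbs the intercept, so the regression vector $\tilde x$ contains no constant. A gamma frailty of shape $1/\alpha$ gives the negative binomial distribution with dispersion $\alpha$.

\subsection{Cluster-weighted modeling}

Let $x=(q,d,w)$, where $q\in\R^{p_Q}$ is continuous, $d\in\Nzero^{p_D}$ is count-valued, and $w$ consists of $p_W$ categorical variables. Each block may be empty. Put $|x|=|q|+\sum_jd_j$, and let $dx$ denote the product of Lebesgue and counting measures. Following Park et al. (2026), we use the covariate densities
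\[
 g(x;\eta)=\mathcal N(q;\mu,\Sigma)\prod_{j=1}^{p_D}\fP(d_j;\nu_j)\prod_{j=1}^{p_W}\rho_{j,w_j},
 \qquad \Sigma\succ0,\quad \nu_j>0,\quad\rho_{j,c}>0,
\]
where $\mathcal N$ is the Gaussian density and the $\rho_{j,c}$ are category probabilities.

Let $\tilde x=(q,d,\tilde w)$, where $\tilde w$ holds the reference-coded dummy variables, and partition $\beta=(\beta_Q,\beta_D,\beta_W)$ accordingly. The densities $g$ form a minimal exponential family whose sufficient statistic contains $\tilde x$. We take $\eta$ to be the natural parameter. Then, with $\beta$ padded by zeros,
\begin{equation}\label{eq:tilt}
 g(x;\eta)\exp(\tilde x^\top\beta)\propto g(x;\eta+\beta).
\end{equation}
The part of $\eta$ that corresponds to $(\mu,\Sigma,\nu)$ is denoted by $\eta^\circ$.

\subsection{An extremal constant}

Let $\calB$ be the real vector space of entire functions $\phi$ for which $z\mapsto\phi(z^2)$ is the Fourier transform of a real, even, $C^\infty$ function supported in $[-2,2]$. Integration by parts gives, for every $M$,
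\begin{equation}\label{eq:pw}
 |\phi(z^2)|\le C(M)(1+|z|^2)^{-M}e^{2|\operatorname{Im}z|}.
\end{equation}
The space $\calB$ is closed under $\vartheta=v\,d/dv$ and under $\phi\mapsto\phi(s\,\cdot)$ for $0<s\le1$. For $\gamma>0$, define
\[
 \kappa(\gamma)=\inf\left\{\int_0^\infty|\phi(v)|v^{\gamma-1}dv:\ \phi\in\calB,\ \phi(0)=1\right\}.
\]
With $\Phi(z)=\phi(z^2)$, the integral equals $\int_\R|\Phi(z)||z|^{2\gamma-1}dz$. Thus $1/\kappa(\gamma)$ is the sharp constant in a weighted $L^1$ Nikolskii inequality; see Gorbachev (2026) for such inequalities.

The constant $\kappa(\gamma)$ is positive. For $\gamma\ge1/2$, Bernstein's inequality $\|\Phi'\|_\infty\le2\|\Phi\|_\infty$ gives $|\Phi|\ge1/2$ on an interval of length $1/2$. For $\gamma<1/2$, we have $\Phi(0)=\int\Phi\chi$ for a fixed Schwartz function $\chi$ whose Fourier transform equals one on $[-2,2]$, and $|\chi(z)|\le C|z|^{2\gamma-1}$. For dispersion $\alpha=2$, the relevant value is
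\[
 \kappa(1/2)=\pi/(2\mathcal C)=2.9038\ldots,
\]
where $\mathcal C=0.54092882\ldots$ is the constant of H\"ormander and Bernhardsson (1993); see also Bondarenko et al. (2025).

\section{Semiparametric zero-inflated cluster-weighted modeling}\label{sec:main}

\subsection{Model formulation}

Component $1$ contains the structural zeros, and components $2,\ldots,K$ generate counts. Write $g_k=g(\cdot;\eta_k)$ and $\lambda_k(x)=\exp(\tilde x^\top\beta_k)$. The joint density is
\begin{equation}\label{eq:model}
 p(y,x)=\pi_1g_1(x)\delta_0(y)+\sum_{k=2}^K\pi_kg_k(x)\int\fP\{y;u\lambda_k(x)\}\,dG_k(u).
\end{equation}
Let $\theta$ collect all $\eta_k$ and $\beta_k$.

\medskip
\noindent\textbf{Assumptions.}
\begin{enumerate}[label=(A\arabic*),leftmargin=3.8em]
\item $2\le K<\infty$, the $\pi_k$ are positive with sum one, and each $G_k$ is a probability measure on $(0,\infty)$.
\item The triples $(\eta_k^\circ,\beta_{k,Q},\beta_{k,D})$, $k=2,\ldots,K$, are pairwise distinct.
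\item For $1\le k,l\le K$, $\eta_k^\circ=\eta_l^\circ$ implies $\eta_k=\eta_l$.
\end{enumerate}
Some condition like (A2) is needed, because a component can otherwise be split by splitting its frailty distribution. Assumption (A3) excludes covariate distributions that differ only in their categorical block. Equal covariate distributions are allowed. We say that components with the same covariate distribution form a \emph{class}, and put
\[
 S_k=\{l\in\{1,\ldots,K\}:\ l\ne k,\ g_l=g_k\}.
\]

For uniform risk bounds, the frailty mass near zero must be limited. Let $f_k=\pi_k\,dG_k/du$. The vector $f=(f_2,\ldots,f_K)$ determines $\pi_k=\int f_k$ for $k\ge2$, and hence also $\pi_1$. Let $\calF$ be the convex set of all $f$ such that
\begin{equation}\label{eq:class}
 0\le f_k(u)\le\bar f_k(u):=C_ku^{\gamma_k-1}(1+u)^{-\gamma_k-N}\quad(k\ge2),
 \qquad \min_{1\le k\le K}\pi_k\ge\underline\pi .
\end{equation}
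Here $C_k,\gamma_k,\underline\pi>0$ are fixed, with $K\underline\pi<1$ and $\int\bar f_k>\underline\pi$. The integer $N$ exceeds $2r_*$, where $r_*=K+\binom{K-1}{2}$. No smoothness is assumed. A negative binomial component with dispersion $\alpha_k$ satisfies the envelope with $\gamma_k=1/\alpha_k$ and a sufficiently large $C_k$.

We observe $n$ independent copies of $(Y,X)$. For estimation, $\eta_1$ lies in a known compact set $\calK_1$, and $(\eta_k,\beta_k)$ lies in a known compact set $\calK_k$ for $k\ge2$. The sets $\calK_2,\ldots,\calK_K$ are disjoint, which fixes the labels. Unsubscripted constants $c,C,A$ are positive and may change from line to line. They may depend on $\theta$, but never on $n$ or on $f\in\calF$.

\subsection{Identifiability}

We use the following classical independence property.

\begin{lemma}\label{lem:indep}
Let $(P_i,z_i)$ be finitely many distinct pairs, where $P_i(q)$ is a complex polynomial without constant term and $z_i\in(\mathbb C\setminus\{0\})^{p_D}$. If polynomials $A_i$ satisfy $\sum_iA_i(q,d)e^{P_i(q)}z_i^d=0$ on $\R^{p_Q}\times\Nzero^{p_D}$, then every $A_i$ is zero.
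\end{lemma}

\begin{proof}
In one variable, the sequences $d^mz^d$ are linearly independent, being the fundamental solutions of linear recurrences. Products of independent families in separate variables are independent. It therefore suffices to treat $p_D=0$. If $A_1\ne0$, restrict the identity to a line through the origin on which $A_1$ is nonzero and the $P_i$ remain distinct. On that line, a power of $d/ds-P_i'$ removes the $i$th term and acts injectively on the polynomial coefficient of every other term. Removing all terms except the first gives a contradiction.
\end{proof}

Identifiability now follows from a transform argument of the kind used by Teicher (1961) and Kitamura and Laage (2018). It does not require~\eqref{eq:class}.

\begin{theorem}\label{thm:ident}
Among models satisfying (A1)--(A2), the density~\eqref{eq:model} determines $K$ and all $\pi_k,\eta_k,\beta_k,G_k$, up to relabeling of the count components.
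\end{theorem}

\begin{proof}
The generating function of a Poisson mixture determines the Laplace transform of its intensity distribution. Thus $p$ determines the atom $\pi_1g_1(x)$ at intensity zero, and hence $\pi_1$ and $\eta_1$. It also determines
\[
 \sum_{k\ge2}\pi_k\varphi_k(s)g_k(x)\lambda_k(x)^{\ii s},\qquad \varphi_k(s)=\int u^{\ii s}dG_k(u),\quad s\in\R,
\]
for almost all $x$, and for all $x$ by continuity.

Compare two representations at a fixed $w$. For $s$ outside a countable set, distinct triples in (A2) give distinct pairs in Lemma~\ref{lem:indep}. Since $\varphi_k(s)\ne0$ near zero, both representations have the same triples. After matching them, the lemma shows that
\[
 \pi_k\varphi_k(s)\exp(\ii s\tilde w^\top\beta_{k,W})\prod_j\rho_{kj,w_j}
\]
agrees in the two representations, for all $s$ by continuity. Setting $s=0$ gives $\pi_k$ and the category probabilities. The reference configuration gives $\varphi_k$, and hence $G_k$. The other configurations give $\beta_{k,W}$.
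\end{proof}

\subsection{Estimation of the regression and covariate parameters}\label{sec:moments}

Identify a finite measure on the covariate space with the characteristic function of its image under $x\mapsto\tilde x$. Let $\|\cdot\|$ be the $L^2$ norm of this function under the standard Gaussian weight. With $(y)_r=y(y-1)\cdots(y-r+1)$, put
\[
 M_r=\E\{(Y)_r\delta_X\},\qquad \widehat M_r=\frac1n\sum_{i=1}^n(Y_i)_r\delta_{X_i}.
\]
Let the $J$ classes have covariate parameters $\eta_{(i)}$ and total probabilities $\Pi_i$. By~\eqref{eq:tilt},
\begin{equation}\label{eq:moments}
 M_0=\sum_{i=1}^J\Pi_i\,g(\cdot;\eta_{(i)}),\qquad
 M_r=\sum_{k=2}^Km_{kr}\,g(\cdot;\eta_k+r\beta_k)\quad(1\le r\le r_*),
\end{equation}
where $m_{kr}=\int u^rf_k\,du\int g_k\lambda_k^r\,dx$. The frailties enter only through these weights, which have a known upper bound $\bar m$.

Define $(\widehat\eta_k,\widehat\beta_k)_{k\ge2}$ by minimizing
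\[
 \sum_{r=1}^{r_*}\Bigl\|\widehat M_r-\sum_{k\ge2}m'_{kr}\,g(\cdot;\eta'_k+r\beta'_k)\Bigr\|
\]
over $(\eta_k',\beta_k')\in\calK_k$ and $m'_{kr}\in[0,\bar m]$. Fit the first mixture in~\eqref{eq:moments} to $\widehat M_0$ in the same way, with weights in $[0,1]$ and with the covariate parameters allowed by the sets $\calK_k$. Use the smallest number $\widehat J\le K$ of terms whose minimum distance is at most $n^{-1/4}$, or $K$ terms if there is no such number.

\begin{theorem}\label{thm:root}
Under (A1)--(A3),
\[
 \sup_{f\in\calF}\E\sum_{k\ge2}\bigl(|\widehat\eta_k-\eta_k|+|\widehat\beta_k-\beta_k|\bigr)=O(n^{-1/2}).
\]
Uniformly over $\calF$, $\Pr(\widehat J\ne J)=O(n^{-1/2})$, and on $\{\widehat J=J\}$ the suitably ordered estimates of $(\Pi_i,\eta_{(i)})$ have expected error $O(n^{-1/2})$.
\end{theorem}

\begin{proof}
See Appendix~A.
\end{proof}

\subsection{Estimation of the mixing proportions}

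It remains to divide the probability of a class among its members. For $k\ge2$, define
\begin{gather*}
 V(x)=\sum_{l=2}^Kg_l(x)\min\{\lambda_l(x)^{-\gamma_l},\lambda_l(x)^N\},\qquad
 W_k(x)=\frac{g_k(x)^2\lambda_k(x)^{-2\gamma_k}}{V(x)},\\
 T_k(L)=\sup_x\lambda_k(x)\{L+\log W_k(x)\},\qquad t_{nk}=T_k(\log n).
\end{gather*}
Informally, $nW_k(x)$ counts the observations near $x$ that are informative about frailties of size $1/\lambda_k(x)$ in component $k$. They permit extrapolation by a further factor $\log\{nW_k(x)\}$. Thus $1/t_{nk}$ is the smallest frailty that can be told apart from zero. Put
\[
 \varepsilon_{nk}=C_k\,\kappa(\gamma_k)\,t_{nk}^{-\gamma_k}\quad(k\ge2),\qquad \varepsilon_{n1}=\infty .
\]

\begin{lemma}\label{lem:T}
Fix $k\ge2$. For large $L$, the supremum defining $T_k(L)$ is attained at a point $x_L$ with $|x_L|\le L$. The number $a_L=L+\log W_k(x_L)$ is at most $2L$ and tends to infinity. The function $T_k$ is eventually continuous and strictly increasing, $T_k(L)\to\infty$, and $\log T_k(L)=o(L)$. Moreover:
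\begin{enumerate}[label=(\roman*)]
\item for every $B>0$ there is $L_B$ such that $T_k(L+Bs)\le e^sT_k(L)$ for all $L\ge L_B$ and $s\ge0$;
\item for every fixed $A$, $T_k(L\pm A\log L)\asymp T_k(L)$, and the ratio tends to one if $\beta_{k,D}$ has no positive entry.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~B.
\end{proof}

The following two conditions are used only for the exact constant. Call a count component $k$ \emph{regular} if
\begin{enumerate}[label=(R\arabic*),leftmargin=3.8em]
\item $\beta_{k,D}$ has no positive entry;
\item $(\mu_k+\zeta\Sigma_k\beta_{k,Q},\Sigma_k)\ne(\mu_l+\zeta\Sigma_l\beta_{l,Q},\Sigma_l)$ for every other count component $l$ and every $\zeta>0$.
\end{enumerate}
Condition (R1) holds when there are no count covariates. Condition (R2) holds when $K=2$, when the covariance matrices are distinct, and when the covariate distributions are equal and the slopes $\beta_{l,Q}$ are distinct.

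Let $\Hel^2(p,p')=\sum_y\int(\sqrt p-\sqrt{p'})^2dx$. The next lemma is the central inequality of the paper.

\begin{lemma}\label{lem:stab}
Assume (A1)--(A2), and fix $k\ge2$ and $A_0>0$. Let $p,p'$ correspond to $f,f'\in\calF$ and to the same $(\eta_l,\beta_l)_{l\ge2}$, possibly with different $\eta_1$. Uniformly over such pairs with $\Hel(p,p')\le(\log n)^{A_0}/\sqrt n$,
\[
 |\pi_k-\pi_k'|=O(\varepsilon_{nk}).
\]
If component $k$ is regular, then $|\pi_k-\pi_k'|\le\{1+o(1)\}\varepsilon_{nk}$.
\end{lemma}

\begin{proof}
See Appendix~C.
\end{proof}

For fixed $\theta$, define the minimax risk and its benchmark by
\[
 R_{nk}=\inf_{\widehat\pi_k}\sup_{f\in\calF}\E_{\theta,f}|\widehat\pi_k-\pi_k|,\qquad
 R^*_{nk}=\frac12\min\Bigl\{\varepsilon_{nk},\sum_{l\in S_k}\varepsilon_{nl}\Bigr\}.
\]
The infimum includes estimators that know $\theta$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $k\in\{1,\ldots,K\}$.
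\begin{enumerate}[label=(\alph*)]
\item If $S_k$ is empty, then $R_{nk}\asymp n^{-1/2}$.
\item If $S_k$ is not empty, then $R_{nk}\asymp R^*_{nk}=n^{-o(1)}$.
\item If, in (b), every count component in $\{k\}\cup S_k$ is regular, then $R_{nk}/R^*_{nk}\to1$. For the structural-zero proportion, this reads
\[
 R_{n1}\sim\frac12\sum_{l\ge2:\ g_l=g_1}C_l\,\kappa(\gamma_l)\,t_{nl}^{-\gamma_l}.
\]
\end{enumerate}
A single sequence of estimators, depending only on the data, $\calF$, and $\calK_1,\ldots,\calK_K$, attains all of these upper bounds at every $\theta$ satisfying the assumptions.
\end{theorem}

\begin{proof}
See Appendix~D.
\end{proof}

The three covariate types lead to three different rates. Put
\[
 \Lambda_k(q)=\max_{l\ge2}q^\top(2\Sigma_k^{-1}-\Sigma_l^{-1})q\ \ge\ q^\top\Sigma_k^{-1}q .
\]

\begin{corollary}\label{cor:rates}
Let $k\ge2$.
\begin{enumerate}[label=(\roman*)]
\item If (R1) holds and $\beta_{k,Q}=0$, then $t_{nk}\sim\max_x\lambda_k(x)\,\log n$.
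\item If (R1) holds and $\beta_{k,Q}\ne0$, then $\log t_{nk}\sim s_k\sqrt{2\log n}$, where $s_k=\max\{q^\top\beta_{k,Q}:\Lambda_k(q)\le1\}$.
\item If the largest entry $b$ of $\beta_{k,D}$ is positive, then $\log t_{nk}\sim b\log n/\log\log n$.
\item Let $K=2$, $g_1=g_2$, and $\gamma=\gamma_2$. Without covariates,
\[
 R_{n1}\sim\tfrac12C_2\kappa(\gamma)(\log n)^{-\gamma}.
\]
With only Gaussian covariates, if $\log\lambda_2(X)$ has mean $m$ and variance $\sigma^2>0$, then
\[
 R_{n1}\sim\frac{C_2\kappa(\gamma)}2
 \left[\frac{\sqrt{2\log n}}{\sigma}\exp\bigl\{\sigma\sqrt{2\log n}+m-1-\gamma\sigma^2\bigr\}\right]^{-\gamma}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $L=\log n$. By~\eqref{eq:logW} in Appendix~B, $W_k$ is bounded, which gives (i). The same expansion shows that $L+\log W_k(x)\ge0$ forces $\Lambda_k(q)\le\{2+o(1)\}L$ and $\sum_jd_j\le\{1+o(1)\}L/\log L$. This gives the upper bounds in (ii) and (iii). For the lower bound in (ii), take $d=0$ and $q$ in the maximizing direction with $\Lambda_k(q)=2(1-\delta)L$. For (iii), take $q=0$ and give the count with slope $b$ the value $\lfloor(1-\delta)L/\log L\rfloor$, the other counts being zero. Then let $\delta\downarrow0$.

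In (iv), $T_2(L)=L$ without covariates. In the Gaussian case, write $\log\lambda_2=m+\sigma z$. The supremum is eventually attained where $\lambda_2\ge1$, and there $W_2=g_2\lambda_2^{-\gamma}$. For given $z$, the largest value of $L+\log W_2$ is $L'-(z+\gamma\sigma)^2/2$, where $L'-L$ is constant. Substituting $z+\gamma\sigma=\sqrt{2L'}-s$ gives
\[
 T_2(L)=e^{m-\gamma\sigma^2+\sigma\sqrt{2L'}}\max_{s>0}e^{-\sigma s}\bigl(s\sqrt{2L'}-s^2/2\bigr).
\]
The maximum is asymptotic to $\sqrt{2L}/(e\sigma)$. Now apply Theorem~\ref{thm:main}(c).
\end{proof}

\section{Discussion}\label{sec:discussion}

Removing the gamma assumption affects the parameters of a zero-inflated CWM very differently. The slopes keep the parametric rate. A cluster size keeps it exactly when the cluster has its own covariate distribution. In particular, giving the structural zeros a separate covariate distribution, as Park et al. (2026) do, is what can make their proportion estimable at that rate. When membership is independent of the covariates, no mixing proportion is estimable at a polynomial rate, however different the slopes are. A standard error of order $n^{-1/2}$ from a negative binomial fit then rests on the assumed frailty family.

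The results have several limits. They are uniform over the frailties but hold at fixed $\theta$, so they do not describe covariate distributions that approach each other as $n$ grows. The parametric rate relies on a correctly specified covariate family. For components that are not regular, we obtain the order of the risk but not its constant. The optimal estimator in the slow case is built from tests between convex sets and is not intended for computation. Whether a constrained nonparametric maximum likelihood estimator attains the same rate remains open.

\begingroup
\small
\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ali, E. (2026). Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047.
\item Bondarenko, A., Ortega-Cerd\`a, J., Radchenko, D., and Seip, K. (2025). The H\"ormander--Bernhardsson extremal function. arXiv:2504.05205.
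\item Chen, J. (1995). Optimal rate of convergence for finite mixture models. \emph{Annals of Statistics}, 23, 221--233.
\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Annals of Statistics}, 19, 633--667.
\item Fathallah, H. (2026). Minimax rates for Poisson mixing density estimation under polynomial exposures. arXiv:2609.05567.
\item Gershenfeld, N. (1997). Nonlinear inference and cluster-weighted modeling. \emph{Annals of the New York Academy of Sciences}, 808, 18--24.
\item Gorbachev, D. V. (2026). Sharp Bernstein--Nikolskii inequalities for polynomials and entire functions of exponential type. arXiv:2609.32072.
\item Greene, W. H. (1994). Accounting for excess zeros and sample selection in Poisson and negative binomial regression models. Working paper, New York University.
\item Gugushvili, S., van Es, B., and Spreij, P. (2011). Deconvolution for an atomic distribution: rates of convergence. \emph{Journal of Nonparametric Statistics}, 23. arXiv:1007.1906.
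\item Haslett, J., Parnell, A. C., Hinde, J., and Moral, R. A. (2022). Modelling excess zeros in count data: a new perspective on modelling approaches. \emph{International Statistical Review}, 90, 216--236.
\item H\"ormander, L. and Bernhardsson, B. (1993). An extension of Bohr's inequality. In \emph{Boundary Value Problems for Partial Differential Equations and Applications}. Masson.
\item Ingrassia, S., Punzo, A., Vittadini, G., and Minotti, S. C. (2015). The generalized linear mixed cluster-weighted model. \emph{Journal of Classification}, 32, 85--113.
\item Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.
\item Lambert, D. (1992). Zero-inflated Poisson regression, with an application to defects in manufacturing. \emph{Technometrics}, 34, 1--14.
\item Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.
\item Ma, Y., Wang, S., Xu, L., and Yao, W. (2021). Semiparametric mixture regression with unspecified error distributions. \emph{TEST}, 30. arXiv:1811.01117.
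\item Mao, C. X. and Lindsay, B. G. (2007). Estimating the number of classes. \emph{Annals of Statistics}, 35, 917--930.
\item Minsker, S. (2015). Geometric median and robust estimation in Banach spaces. \emph{Bernoulli}, 21, 2308--2335.
\item Orlitsky, A., Suresh, A. T., and Wu, Y. (2016). Optimal prediction of the number of unseen species. \emph{Proceedings of the National Academy of Sciences}, 113, 13283--13288.
\item Park, J., McLachlan, G. J., and Oh, S. (2026). Cluster-weighted modeling for count data with excess zeros and mixed-type covariates. arXiv:2611.13021.
\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Roueff, F. and Ryd\'en, T. (2005). Nonparametric estimation of mixing densities for discrete distributions. \emph{Annals of Statistics}, 33, 2066--2108.
\item Teicher, H. (1961). Identifiability of mixtures. \emph{Annals of Mathematical Statistics}, 32, 244--248.
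\end{list}
\endgroup

\section*{Appendix A: Proof of Theorem \ref{thm:root}}

We first prove an inverse bound by the usual compactness argument for finite mixtures (Chen, 1995). Fix $\xi_1,\ldots,\xi_I$ with distinct $\xi_i^\circ$, and fix $0<\underline m\le\bar m$. For $m_i\in[\underline m,\bar m]$, $m_i'\in[0,\bar m]$, and $\xi_i'$ in a compact set,
\begin{equation}\label{eq:inverse}
 \min_\sigma\sum_{i=1}^I\bigl(|m_i-m'_{\sigma(i)}|+|\xi_i-\xi'_{\sigma(i)}|\bigr)
 \le C\Bigl\|\sum_im_ig(\cdot;\xi_i)-\sum_im_i'g(\cdot;\xi_i')\Bigr\|,
\end{equation}
where $\sigma$ ranges over permutations.

Suppose that the ratio of the norm to the left side tends to zero along a sequence, and pass to a convergent subsequence. The limiting mixtures are equal. By Lemma~\ref{lem:indep}, each $\xi_i^\circ$ occurs among the $I$ primed limits, and so occurs exactly once. The lemma then equates the matched terms at every $w$, so the limits agree after relabeling. Dividing the difference of the mixtures by the left side of~\eqref{eq:inverse} and expanding gives, along a further subsequence,
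\[
 \sum_i\bigl\{a_i+m_iv_i^\top\nabla_\xi\log g(x;\xi_i)\bigr\}g(x;\xi_i)=0,\qquad (a_i,v_i)_{i\le I}\ne0 .
\]
By Lemma~\ref{lem:indep}, each expression in braces vanishes identically. This contradicts minimality of the exponential family and proves~\eqref{eq:inverse}.

Let $\Delta_n=\sum_{r=0}^{r_*}\|\widehat M_r-M_r\|$. Since $N>2r_*$ and every $\lambda_k(X)$ has all moments, $\E\Delta_n^2\le C/n$. By~\eqref{eq:class}, the $m_{kr}$ are bounded away from zero. The fitted version of each $M_r$, $r\ge1$, is within $2\Delta_n$ of $M_r$.

By (A2), a pair $k\ne l$ satisfies $(\eta_k+r\beta_k)^\circ=(\eta_l+r\beta_l)^\circ$ for at most one $r$. Hence~\eqref{eq:inverse} applies to $M_r$ for at least $K$ values of $r\in\{1,\ldots,r_*\}$. There are only $K-1$ fitted labels, so each $k$ is matched to the same label $l$ for two of these values. Solving the two linear relations gives
\[
 |\widehat\eta_l-\eta_k|+|\widehat\beta_l-\beta_k|\le C\Delta_n .
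\]
If $\Delta_n$ is small, disjointness of the $\calK_k$ forces $l=k$. Otherwise the bound with $l=k$ follows from compactness.

By (A3), \eqref{eq:inverse} also applies to $M_0$. A mixture with fewer than $J$ terms has some $m_i'=0$, and so is at distance at least $c$ from $M_0$. For large $n$, the event $\Delta_n\le n^{-1/4}$ therefore implies that $\widehat J=J$ and that all class parameters have error at most $C\Delta_n$. Its complement has probability at most $Cn^{-1/2}$. \qed

\section*{Appendix B: Proof of Lemma \ref{lem:T}}

Write $d!=\prod_jd_j!$, and put
\[
 u_0=\log(d!\,g_k\lambda_k^{-\gamma_k}),\qquad
 u_l=\log\bigl(d!\,g_l\min\{\lambda_l^{-\gamma_l},\lambda_l^N\}\bigr)\quad(l\ge2).
\]
For each $w$, each of these functions is a quadratic form in $q$ plus a Lipschitz function of $(q,d)$. Therefore
\begin{equation}\label{eq:logW}
 \log(d!\,W_k)=2u_0-\max_{l\ge2}u_l+O(1)=-\tfrac12\Lambda_k(q)+O(1+|x|).
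\end{equation}
Thus $W_k$ is bounded, and $-\log W_k(x)/|x|\to\infty$ as $|x|\to\infty$. The set $\{L+\log W_k\ge0\}$ is compact, and $|x|=o(L)$ on it. This gives attainment, $|x_L|\le L$, $a_L\le2L$, and $\log T_k(L)\le o(L)$. Evaluation at a fixed point gives $T_k(L)\ge cL$.

As a supremum of affine functions, $T_k$ is convex, with subgradient $\lambda_k(x_L)=T_k(L)/a_L$. Hence $(\log T_k)'=1/a_L$ almost everywhere. All remaining assertions follow by integration once we show that
\begin{equation}\label{eq:aL}
 a_L\ge c\log L,\qquad\text{and}\qquad a_L\ge c\sqrt L\ \text{ under (R1)}.
\end{equation}
We may assume that $a_L\le L/2$. Write $x_L=(q,d,w)$.

Lowering a positive $d_j$ by one increases $\log W_k$ by at least $\log d_j-C$. It multiplies $\lambda_k$ by $e^{-b_j}$, where $b_j$ is the $j$th entry of $\beta_{k,D}$. Maximality gives
\[
 a_L\ge e^{-b_j}(a_L+\log d_j-C).
\]
If $b_j\le0$, this forces $d_j\le e^C$. If $b_j>0$ and $d_j>\sqrt L$, it gives $a_L\ge c\log L$. It remains to treat the case where all $d_j\le\sqrt L$.

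In that case $\log d!=o(L)$, so $L/3\le-\log(d!\,W_k(x_L))\le L$. By~\eqref{eq:logW}, $|q|\asymp\sqrt L$, and hence $|x_L|\le C|q|$. Obtain $x'$ from $x_L$ by replacing $q$ with $(1-1/|q|)q$, and put $s=(1-1/|q|)^2$. The form of the functions $u_l$ gives $u_l(x')=s\,u_l(x_L)+O(1)$ for $l=0,2,\ldots,K$. Consequently,
\[
 \log W_k(x')-\log W_k(x_L)\ge(1-s)L/3-C\ge c\sqrt L .
\]
Since $\lambda_k(x')\ge c\lambda_k(x_L)$, maximality gives $a_L\ge c\sqrt L$. This proves~\eqref{eq:aL}. \qed

\section*{Appendix C: Proof of Lemma \ref{lem:stab}}

Write $L=\log n$, $\gamma=\gamma_k$, and $h=\Hel(p,p')$. We first bound the envelope
\[
 \bar p(y,x)=\sum_{l\ge2}g_l(x)\int\fP\{y;u\lambda_l(x)\}\bar f_l(u)\,du .
\]
We have $u\bar f_l(u)\asymp m(u):=\min(u^{\gamma_l},u^{-N})$, and
\[
 m(v)\,m(1/\lambda)\le m(v/\lambda)\le\max(v^{\gamma_l},v^{-N})\,m(1/\lambda).
\]
Substitute $v=u\lambda_l(x)$. For a lower bound, integrate over $[y+1,y+2]$. For an upper bound, use $\int\fP(y;v)v^{s-1}dv=\Gamma(y+s)/y!$. This gives
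\begin{equation}\label{eq:envelope}
 \bar p(y,x)\ge c(1+y)^{-N-2}V(x)\quad(y\ge0),\qquad
 \bar p(y,x)\le Cy^AV(x)\quad(y>N).
\end{equation}
Also, $p,p'\le\bar p$ for $y\ge1$.

\medskip\noindent\emph{Step 1: Unbiased estimation of functions in $\calB$.}
For $\psi\in\calB$ and $a>0$, define $U_a^\psi$ by
\[
 e^v\psi(av)=\sum_{y\ge0}U_a^\psi(y)v^y/y!.
\]
Then $\sum_yU_a^\psi(y)\fP(y;v)=\psi(av)$. If $\psi$ vanishes to order $j$ at zero, then $U_a^\psi(y)=0$ for $y<j$.

On the circle $|v|=y$, write $v=z^2$ and $s=|\operatorname{Im}z|$, so that $\operatorname{Re}v=y-2s^2$. We have $2\sqrt a\,s-2s^2\le a/2$ and $y!\,e^yy^{-y}\le e\sqrt y$. Cauchy's estimate and~\eqref{eq:pw} therefore give
\begin{equation}\label{eq:U}
 |U_a^\psi(y)|\le C(M)\sqrt y\,(1+ay)^{-M}e^{a/2},\qquad y\ge1 .
\end{equation}

For $\tau\in\R$, define the smooth functions
\[
 F_l^\psi(\tau)=\int\psi(e^\tau u)\{f_l(u)-f_l'(u)\}\,du,\qquad
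 I^\psi(x,\tau)=\sum_{l\ge2}\frac{g_l(x)}{g_k(x)}F_l^\psi\Bigl(\tau+\log\frac{\lambda_l(x)}{\lambda_k(x)}\Bigr).
\]
The $k$th term of $I^\psi$ is $F_k^\psi(\tau)$. If $\psi(0)=0$, then
\begin{equation}\label{eq:I}
 I^\psi(x,\tau)=\frac1{g_k(x)}\sum_{y\ge1}U^\psi_{a(x)}(y)\,(p-p')(y,x),\qquad a(x)=\frac{e^\tau}{\lambda_k(x)} .
\end{equation}
Let $\partial=\partial/\partial\tau$, and let $e^{b\partial}$ denote the shift $\tau\mapsto\tau+b$. Applying $\partial$ to $F_l^\psi$ or $I^\psi$ replaces $\psi$ by $\vartheta\psi$. Applying $e^{-b\partial}$, $b\ge0$, replaces it by $\psi(e^{-b}\,\cdot)$. Both operations preserve $\calB$, and neither lowers the order of vanishing at zero.

\medskip\noindent\emph{Step 2: Isolation of component $k$.}
We remove the other terms of $I^\psi$ one at a time. Successive elimination by differentiation in a covariate was used for identification by Kitamura and Laage (2018). Here we must also track the operator that remains on the $k$th term.

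First consider each $l\ne k$ with $(\mu_l,\Sigma_l,\beta_{l,Q})=(\mu_k,\Sigma_k,\beta_{k,Q})$. No such $l$ exists if $k$ is regular. By (A2), there is a count covariate $j$ for which $\nu=\nu_{lj}/\nu_{kj}$ and $b=(\beta_{l,D}-\beta_{k,D})_j$ satisfy $(\nu,b)\ne(1,0)$. Let $E_j$ increase $d_j$ by one, and apply
\[
 e^{-|b|\partial}(E_j-\nu e^{b\partial}).
\]
This annihilates term $l$ and acts on term $k$ as $e^{-|b|\partial}(1-\nu e^{b\partial})$. Every other term keeps its form, with $F^\psi$ replaced by a linear combination of its shifts. Denote the resulting functions by $\widetilde F_l$.

For each remaining $l\ne k$, choose $v_l\in\R^{p_Q}$ and put
\[
 m_l(q,\zeta)=v_l^\top\nabla_q\log\frac{g_l\lambda_l^\zeta}{g_k\lambda_k^\zeta},\qquad
 \calD_l=v_l^\top\nabla_q-m_l(q,\partial).
\]
The function $m_l$ is affine in $(q,\zeta)$. If $\Sigma_l\ne\Sigma_k$, choose $v_l$ so that $m_l$ depends on $q$. If $\Sigma_l=\Sigma_k$, then $m_l=v_l^\top(z_0+\zeta z_1)$, where $z_0=\Sigma_k^{-1}(\mu_l-\mu_k)$ and $z_1=\beta_{l,Q}-\beta_{k,Q}$ are not both zero. If these vectors are linearly independent, choose $v_l$ so that $m_l=1$. Otherwise let $v_l$ span the line that contains them. Then $m_l$ is a nonzero polynomial, and under (R2) it has no positive root.

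These operators preserve terms of the form
\[
 \frac{g_l}{g_k}\,\bigl[P_l(q,\partial)\widetilde F_l\bigr]\Bigl(\tau+\log\frac{\lambda_l}{\lambda_k}\Bigr),
\]
where $P_l$ is a polynomial, initially equal to one. The operator $\calD_l$ sends $P_l$ to $v_l^\top\nabla_qP_l$, so a power of it annihilates term $l$. Apply such powers successively.

On term $k$, $\calD_l$ sends $P_k$ to $v_l^\top\nabla_qP_k-m_lP_k$. The part of $P_k$ of highest degree in $q$ is thus multiplied by a nonzero linear form in $q$ if $\Sigma_l\ne\Sigma_k$, and by $-m_l$ otherwise. At the end, that part is a nonzero homogeneous polynomial in $q$ times a product of the $m_l$ that do not involve $q$. A suitable derivative in $q$, of order equal to that degree, leaves a nonzero multiple of this product.

Up to a nonzero constant, the operator now acting on $F_k^\psi$ is a product of factors $\partial-\zeta$, with $\zeta$ real, and $e^{-|b|\partial}(1-\nu e^{b\partial})$. Call a linear map $\calA:\calB\to\calB$ \emph{normalized} if it commutes with $\vartheta$ and $(\calA\psi)(0)=\psi(0)$. A factor with $\zeta>0$, or with $\nu\ne1$, is a nonzero multiple of an operation $F_k^\psi\mapsto F_k^{\calA\psi}$ with $\calA$ normalized. A factor with $\nu=1$ equals $\pm\partial\int_0^{|b|}e^{-s\partial}ds$, which is a nonzero multiple of $\partial$ composed with such an operation. After rescaling, we obtain
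\begin{equation}\label{eq:isolate}
 \calD I^\psi(x,\tau)=Q(\partial)F_k^{\calA\psi}(\tau)\qquad\text{for all }\psi\in\calB,\ x,\ \tau .
\end{equation}
Here $\calA$ is normalized, and $Q$ is a monic polynomial whose roots are real and nonpositive. The operator $\calD$ is a finite sum of products of polynomials in $q$, derivatives in $(q,\tau)$, forward shifts in $d$, and backward shifts in $\tau$. All three depend only on $\theta$. If $k$ is regular, then $\calA$ is the identity and $\calD$ contains no shifts.

Fix $\phi\in\calB$ with $\phi(0)=1$, and put $F=F_k^{\calA\phi}$. Since $|f_k-f_k'|\le\bar f_k$,
\begin{equation}\label{eq:ends}
 F(-\infty)=\pi_k-\pi_k',\qquad
 |F(\tau)|\le C_ke^{-\gamma\tau}\int_0^\infty|\calA\phi(v)|v^{\gamma-1}dv .
\end{equation}
We show that $F$ is nearly constant until $e^\tau$ is of order $t_{nk}$.

\medskip\noindent\emph{Step 3: Large $\tau$.}
Let $P(\zeta)=\prod_{j=0}^N(\zeta-j)$ and $\psi=P(\vartheta)\phi$. Then $\psi$ vanishes to order $N+1$ at zero. Put $B=2(\gamma+N+2)$, and fix a large $\ell_0\ge L_B$. For $\ell_0\le\ell\le L$, take $x_\ell=(q_\ell,d_\ell,w_\ell)$ and $a_\ell$ from Lemma~\ref{lem:T}.

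Average~\eqref{eq:isolate}, at $(d_\ell,w_\ell)$, over $q$ against a fixed smooth density rescaled to the ball $|q-q_\ell|\le1/L$. Integrating by parts in $q$ gives
\begin{equation}\label{eq:parts}
 |(QP)(\partial)F(\tau)|\le L^A\sum_{\psi'}\int_{\mathcal X_\ell}|I^{\psi'}(x,\tau)|\,dx .
\end{equation}
The sum is over a fixed finite set of functions in $\calB$ that vanish to order $N+1$. The set $\mathcal X_\ell$ consists of the points with $q$ in the ball, $w=w_\ell$, and $d$ obtained from $d_\ell$ by one of the shifts in $\calD$, including the null shift. If $p_Q=0$, no averaging is needed.

Since $|x_\ell|\le L$, the functions $g_k$ and $V$ vary over $\mathcal X_\ell$ by factors of at most $L^A$. On that set we also have
\[
 c\le\lambda_k(x_\ell)/\lambda_k(x)\le c_0e^{C/L},
\]
where $c_0\ge1$ is a constant that equals one if $k$ is regular. Take $\tau=\tau(\ell):=\log\{T_k(\ell)/c_0\}$. Because $T_k(\ell)=\lambda_k(x_\ell)a_\ell$, $a_\ell\le2L$, and $\ell_0$ is large, we get $1\le a(x)\le a_\ell+C$ on $\mathcal X_\ell$.

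Only values $y>N$ contribute to~\eqref{eq:I}. The Cauchy--Schwarz inequality, \eqref{eq:envelope}, and~\eqref{eq:U} give
\[
 \int_{\mathcal X_\ell}\sum_y|U_{a(x)}^{\psi'}|\,|p-p'|\,dx
 \le2h\Bigl\{\int_{\mathcal X_\ell}\sum_{y>N}(U^{\psi'}_{a(x)})^2\,\bar p\,dx\Bigr\}^{1/2}
 \le L^Ah\,e^{a_\ell/2}V(x_\ell)^{1/2}.
\]
By the definitions of $a_\ell$ and $W_k$,
\[
 \frac{e^{a_\ell/2}V(x_\ell)^{1/2}}{g_k(x_\ell)}=e^{\ell/2}\lambda_k(x_\ell)^{-\gamma}=e^{\ell/2}a_\ell^\gamma\,T_k(\ell)^{-\gamma}.
\]
Hence, for a fixed $A_1$,
\[
 |(QP)(\partial)F(\tau(\ell))|\le L^{A_1}e^{(\ell-L)/2}T_k(\ell)^{-\gamma}.
\]
Put $\ell_1=L-2(A_1+1)\log L$, $\tau_0=\tau(\ell_0)$, and $\tau_1=\tau(\ell_1)$. Lemma~\ref{lem:T}(i) gives $\ell_1-\ell\ge B\{\tau_1-\tau(\ell)\}$ for $\ell_0\le\ell\le\ell_1$. Therefore
\begin{equation}\label{eq:high}
 |(QP)(\partial)F(\tau)|\le L^{-1}T_k(\ell_1)^{-\gamma}e^{-(N+2)(\tau_1-\tau)},\qquad\tau_0\le\tau\le\tau_1 .
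\end{equation}

\medskip\noindent\emph{Step 4: Small $\tau$.}
Fix $j\ge1$, and let $\tau\le\tau_0$. Repeat the derivation of~\eqref{eq:parts} with $\psi=\vartheta^j\phi$, using a ball of radius one about a fixed covariate value. There $a(x)\asymp e^\tau$ is bounded, so~\eqref{eq:U} gives $\sup_y|U^{\psi'}_{a(x)}(y)|\le Ce^{-\tau/2}$. Since $\sum_y\int|p-p'|\,dx\le2h$, we obtain
\[
 |Q(\partial)F^{(j)}(\tau)|\le Che^{-\tau/2}.
\]
For each $i\ge1$ we also have $|F^{(i)}(\tau)|\le Ce^\tau$, because $|\vartheta^i\calA\phi(v)|\le Cv$ and $\int u\bar f_k<\infty$. The geometric mean of the two bounds gives $|Q(\partial)F^{(j)}(\tau)|\le Ch^{1/2}e^{\tau/4}$.

If $H(-\infty)=0$ and $\zeta\le0$, then
\[
 H(\tau)=\int_{-\infty}^\tau e^{\zeta(\tau-s)}(\partial-\zeta)H(s)\,ds .
\]
We can thus remove the factors of $Q$ one at a time and keep a bound of the form $Ch^{1/2}e^{\tau/4}$. Integrating the case $j=1$ once more yields
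\begin{equation}\label{eq:low}
 |F(\tau_0)-F(-\infty)|+|F^{(j)}(\tau_0)|\le Ch^{1/2}\qquad\text{for each fixed }j\ge1 .
\end{equation}

\medskip\noindent\emph{Step 5: Conclusion.}
Since $P(0)=0$, the function $F-F(-\infty)$ also satisfies~\eqref{eq:high}. All roots of $QP$ are real and at most $N$, so the fundamental solutions of $(QP)(\partial)$ are $O(e^{(N+1)s})$ for $s\ge0$. Variation of constants on $[\tau_0,\tau_1]$, with initial values bounded by~\eqref{eq:low}, gives
\[
 |F(\tau_1)-F(-\infty)|\le Ch^{1/2}e^{(N+1)\tau_1}+CL^{-1}T_k(\ell_1)^{-\gamma}=o\{T_k(\ell_1)^{-\gamma}\}.
\]
The last step uses $e^{\tau_1}=n^{o(1)}$. By~\eqref{eq:ends},
\[
 |\pi_k-\pi_k'|\le\Bigl\{C_kc_0^\gamma\int_0^\infty|\calA\phi(v)|v^{\gamma-1}dv+o(1)\Bigr\}T_k(\ell_1)^{-\gamma}.
\]
Lemma~\ref{lem:T}(ii) now gives the first assertion. If $k$ is regular, then $c_0=1$, $\calA\phi=\phi$, and $T_k(\ell_1)\sim t_{nk}$. Letting $n\to\infty$ and then taking the infimum over $\phi$ gives the second. \qed

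\section*{Appendix D: Proof of Theorem \ref{thm:main}}

Write $L=\log n$. Lemma~\ref{lem:T} shows that $\varepsilon_{nl}\to0$ and $\varepsilon_{nl}=n^{-o(1)}$ for $l\ge2$. Steps 1--3 prove the lower bounds, and Step 4 proves the upper bounds. The reduction of both to a Hellinger modulus of continuity follows the approach of Donoho and Liu (1991).

\medskip\noindent\emph{Step 1: A nearly invisible transfer of mass to zero.}
Fix $\delta\in(0,1/2)$ and a count component $l$, and write $\gamma=\gamma_l$ and $\kappa=\kappa(\gamma)$. The functional $\phi\mapsto\kappa\phi(0)$ has norm at most one on $\calB\subset L^1(v^{\gamma-1}dv)$. By the Hahn--Banach theorem, there is a function $|\varrho|\le1$ such that
\[
 \kappa\phi(0)=\int_0^\infty\phi(v)\varrho(v)v^{\gamma-1}dv\qquad(\phi\in\calB).
\]
Take $\chi\in\calB$ such that $\chi(z^2)$ is a characteristic function. Define
\[
 \varrho_l(v)=\chi(\delta^2v)\varrho(v),\qquad \sigma_l=\kappa\delta_0-\varrho_l(v)v^{\gamma-1}dv .
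\]
Then $|\varrho_l|\le1$, and $\varrho_l$ decreases faster than every power. For $|\omega|\le2(1-\delta)$, the function $\cos(\omega\sqrt v)\chi(\delta^2v)$ lies in $\calB$. Therefore
\begin{equation}\label{eq:gap}
 \int\cos(\omega\sqrt v)\,d\sigma_l(v)=0,\qquad|\omega|\le2(1-\delta).
\end{equation}
In particular, $\sigma_l$ has total mass zero.

Let $D_{l,a}(y)=\int\fP(y;v/a)\,d\sigma_l(v)$ and $k_y(z)=\fP(y;z^2)$. For real $r$ and $s$,
\[
 |k_y(r+\ii s)|=e^{2s^2}\fP(y;r^2+s^2),\qquad
 \int_\R\fP(y;r^2+s^2)\,dr=\int_0^\infty\frac{\fP(y;v+s^2)}{\sqrt v}\,dv\le3 .
\]
Shifting the contour by $|\omega|/4$ gives $|\int k_y(z)e^{\ii\omega z}dz|\le3e^{-\omega^2/8}$. By Fourier inversion and~\eqref{eq:gap}, only frequencies $|\omega|>2(1-\delta)\sqrt a$ contribute to $D_{l,a}(y)$. Hence
\[
 |D_{l,a}(y)|\le Ce^{-(1-\delta)^2a/2}.
\]
Since $|\sigma_l|$ has all moments, we also have $|D_{l,a}(y)|\le C(M)(1+a^{-M})(1+y)^{-M}$ for every $M$. Multiply the first bound to the power $2(1-\delta)$ by the second to the power $2\delta$, with $2\delta M\ge N+4$. This gives
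\begin{equation}\label{eq:D}
 \sum_{y\ge0}(1+y)^{N+2}D_{l,a}(y)^2\le C(1+a^{-A})e^{-(1-\delta)^3a},\qquad a>0 .
\end{equation}

\medskip\noindent\emph{Step 2: Two hypotheses.}
Let $f_l^0$ equal $\bar f_l/2$ on $(0,u_0]$ and $b_l\bar f_l$ on $(u_0,\infty)$. Since $K\underline\pi<1$ and $\int\bar f_l>\underline\pi$, we can choose $u_0>0$ and $b_l\in(0,1)$ so that all $K$ proportions $\pi_l^0$ exceed $\underline\pi$. The corresponding density satisfies $p^0\ge c\bar p$.

Multiplying $f^0_{\max(k,2)}$ by $1+s/\sqrt n$ changes $\pi_k$ by a fixed multiple of $s/\sqrt n$, at $\chi^2$ distance $O(s^2/n)$. For a small fixed $s$, the two-point bound gives $R_{nk}\ge c/\sqrt n$. This is the lower bound in (a).

Now let $S_k$ be nonempty. Put
\[
 L_2=L+(p_Q+p_D+1)\log L,\qquad t_l=(1-\delta)^{-3}T_l(L_2),\qquad
 \varepsilon_l'=(1-\delta)C_l\kappa(\gamma_l)t_l^{-\gamma_l}
\]
for $l\ge2$, and let $\varepsilon'_1=\infty$. Choose numbers $c_1,\ldots,c_K$ that vanish outside $\{k\}\cup S_k$ and satisfy
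\[
 \sum_lc_l=0,\qquad|c_l|\le\varepsilon_l'/2,\qquad
 c_k=\frac12\min\Bigl\{\varepsilon_k',\sum_{l\in S_k}\varepsilon_l'\Bigr\}.
\]
Define
\[
 f_l^\pm(u)=f_l^0(u)\pm\frac{c_l}{\kappa(\gamma_l)}\,t_l^{\gamma_l}\varrho_l(t_lu)u^{\gamma_l-1},\qquad l\ge2 .
\]
The added term is at most $(1-\delta)C_lu^{\gamma_l-1}/2$ in absolute value, and hence at most $\bar f_l/2$ on a fixed interval $(0,u_1]\subset(0,u_0]$. Beyond $u_1$ it is uniformly $o(\bar f_l)$, because $t_l\to\infty$ and $\varrho_l$ decreases rapidly. Its integral is $\pm c_l$. Thus $f^\pm\in\calF$ for large $n$, and $\pi_l^\pm=\pi_l^0\pm c_l$ for all $l\ge1$.

The perturbed components share one covariate distribution, so $c_1g_1=-\sum_{l\ge2}c_lg_l$. Consequently,
\begin{equation}\label{eq:diff}
 (p^\pm-p^0)(y,x)=\mp\sum_{l\ge2}\frac{c_l}{\kappa(\gamma_l)}\,g_l(x)\,D_{l,\,t_l/\lambda_l(x)}(y).
\end{equation}

\medskip\noindent\emph{Step 3: The hypotheses cannot be distinguished.}
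By~\eqref{eq:envelope}, \eqref{eq:D}, and~\eqref{eq:diff}, there is a fixed $B$ such that
\[
 \chi^2(p^\pm,p^0)\le C\sum_{l\ge2}\int W_l(x)(1+a^{-B})e^{-a}\,dx,\qquad a=\frac{T_l(L_2)}{\lambda_l(x)} .
\]
The definition of $T_l$ gives $W_l(x)\le e^{a-L_2}$. If $a<1$, apply Lemma~\ref{lem:T}(i) with $s=\log(1/a)$ to obtain
\[
 \lambda_l(x)\{L_2+Bs+\log W_l(x)\}\le T_l(L_2+Bs)\le e^sT_l(L_2)=\lambda_l(x),
\]
so that $W_l(x)\le e^{1-L_2}a^B$. The integrand is therefore at most $Ce^{-L_2}$ everywhere.

The region $|x|\le L$ has measure $O(L^{p_Q+p_D})$ and contributes $O\{1/(nL)\}$. Outside it, \eqref{eq:logW} bounds the integrand by $W_l(1+\lambda_l^B)\le Ce^{-3|x|}$, which contributes $O(n^{-2})$. Hence $n\chi^2(p^\pm,p^0)\to0$, and the total variation distance between the two $n$-fold product laws tends to zero. Their values of $\pi_k$ differ by $2c_k$, so
\[
 R_{nk}\ge\{1-o(1)\}c_k .
\]
Lemma~\ref{lem:T}(ii) gives the lower bound in (b). Letting $\delta\downarrow0$ gives the lower bound in (c).

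\medskip\noindent\emph{Step 4: The estimator.}
We use two published results.
\begin{itemize}
\item From $m$ independent copies of a random element $\xi$ of a separable Hilbert space, a geometric median of block means estimates $\E\xi$ with error at most $C(\E\|\xi\|^2\log m/m)^{1/2}$, with probability at least $1-1/m$ (Minsker, 2015).
\item Two convex sets of densities at Hellinger distance at least $h$ admit a test, based on $m$ independent observations, whose two worst-case error probabilities are at most $\exp(-mh^2/2)$ (Le Cam, 1986, Chapter 16).
\end{itemize}

Apply the construction of Section~\ref{sec:moments} to the first half of the sample, using the first result to estimate the $M_r$. Round the estimates to a grid of mesh $1/n$, which avoids questions of measurability below. The bounds in Appendix~A are deterministic in $\Delta_n$. Thus, with probability $1-O(1/n)$, we recover $J$, and we estimate $(\eta_l,\beta_l)_{l\ge2}$ and all $\eta_{(i)}$ with error at most $CL/\sqrt n$. We work on this event. The nearest $\widehat\eta_{(i)}$ gives the class of each count component. The class $i_0$ of component $1$ has yet to be found.

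Let $p_{i,f}$ be~\eqref{eq:model} with the true count parameters and $\eta_1=\eta_{(i)}$, and let $\widehat p_{i,f}$ be its plug-in version. The squared Hellinger distance between Poisson laws with means $v$ and $v'$ is at most $(\sqrt v-\sqrt{v'})^2$. Also, $\int u\bar f_l<\infty$, the covariates have all exponential moments, and $\eta\mapsto g(\cdot;\eta)$ is locally Lipschitz in Hellinger distance. Comparing the joint laws of label, frailty, covariates, and response therefore gives
\[
 \sup_{i,\,f\in\calF}\Hel(p_{i,f},\widehat p_{i,f})\le CL/\sqrt n\le h_n:=L^2/\sqrt n .
\]

For $i\le J$ and $0\le j<n$, let cell $(i,j)$ consist of all densities within distance $h_n$ of some $\widehat p_{i,f}$ with $f\in\calF$ and $\pi_k\in[j/n,(j+1)/n]$. Discard empty cells. Each cell is convex, since $\widehat p_{i,f}$ and $\pi_k$ are affine in $f$ and $\Hel^2$ is jointly convex. Using the second half of the sample, test every pair of cells at distance at least $h_n$, and discard each cell that loses a test. Let $\widetilde\pi_k$ be the midpoint of the range of $j/n$ over the surviving cells, or zero if none survives.

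The cell indexed by $i_0$ and the true $\pi_k$ contains the true density. It survives with probability at least $1-Kn\exp(-L^4/4)$. Any two survivors are at distance less than $h_n$. They therefore have parameters $(i,f)$ and $(i',f')$, with $\pi_k$ and $\pi_k'$ in their respective intervals, such that
\[
 \Hel(p_{i,f},p_{i',f'})\le5h_n .
\]

For such a pair, Lemma~\ref{lem:stab} gives $|\pi_l-\pi_l'|=O(\varepsilon_{nl})=o(1)$ for every $l\ge2$. The two marginal laws of $X$ differ by $O(h_n)$ in total variation. The $J$ class densities are linearly independent by (A3) and Lemma~\ref{lem:indep}, so the total probabilities of each class differ by $O(h_n)$. Since $\pi_1\ge\underline\pi$, this forces $i=i'$. Hence all survivors have $i=i_0$, and the class of component $1$ is recovered. The bound on the class totals then gives
\[
 |\pi_k-\pi_k'|\le\sum_{l\in S_k}|\pi_l-\pi_l'|+O(h_n).
\]

If $S_k$ is nonempty, combine this with Lemma~\ref{lem:stab} for the count components in $\{k\}\cup S_k$. Since $h_n=o(R^*_{nk})$, we obtain $|\pi_k-\pi_k'|\le\omega_n$, where $\omega_n=O(R^*_{nk})$ in case (b) and $\omega_n=\{2+o(1)\}R^*_{nk}$ in case (c). The range of the surviving values $j/n$ has length at most $\omega_n+2/n$, and it contains a point within $1/n$ of the true $\pi_k$. Including the failure events,
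\[
 \sup_{f\in\calF}\E|\widetilde\pi_k-\pi_k|\le\omega_n/2+O(1/n).
\]

Finally, if the recovered classes show that component $k$ is alone in its class, report the estimate of that class probability from Theorem~\ref{thm:root}. Otherwise report $\widetilde\pi_k$. The recovered classes are wrong with probability $O(1/n)$. This estimator does not use $\theta$, and it attains the upper bounds in (a), (b), and (c). \qed

\end{document}
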